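\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\alf}{\boldsymbol{\alpha}}
\newcommand{\vdelta}{\boldsymbol{\delta}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ok}{\text{ right}}
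\newcommand{\bad}{\text{ wrong}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\avg}{avg}

\title{The Parallel Time of Training SVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the training of a linear SVM can be parallelized, by
mini-batching or by any other means. For data in the unit ball,
regularization $\lambda$ and accuracy $\epsilon$, we show that the optimal
parallel time is $(\lambda\epsilon)^{-1/5\pm o(1)}$, assuming that some
programs with small memory are inherently sequential. The lower bound covers
\emph{every} algorithm with polynomially many processors and full access to
the data, and holds even when the spectral norm is within a constant factor
of that of orthonormal data. The matching upper bound needs no assumption.
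\end{abstract}

\section{Introduction}

Stochastic gradient descent trains a linear Support Vector Machine (SVM) with
regularization $\lambda$ to accuracy $\epsilon$ in $O(K)$ steps, where
\[
K:=\tfrac{1}{\lambda\epsilon}.
\]
The steps are cheap, but each must wait for the previous one.
\citet{takac} showed that mini-batches shorten this chain by an amount that
depends on the normalized squared spectral norm $\sigma^2$ of the data. As the
batch grows, their guarantees for both primal and dual methods level off at
about $\sigma^2K$ iterations. Smoothing and acceleration reduce this to about
$\sqrt{\sigma^2K}$ \citep{nesterov,ssz}.

These are statements about particular methods. They leave open how much of the
sequential behavior belongs to the SVM problem itself. A parallel machine that
holds the training set can do much more than average gradients. It can invert
matrices, and so it solves ridge regression in polylogarithmic time. We would
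like to know the least parallel time in which \emph{any} algorithm can train
an SVM, and whether a small spectral norm reduces it.

In this paper we show that this time is $K^{1/5\pm o(1)}$.

Section~\ref{sec:lower} contains the main result. We convert any program of
$T$ instructions on $(\log T)^a$ bits of memory, $a<2$, into an SVM with
$K=T^{5+o(1)}$, so that every $\epsilon$-suboptimal predictor reveals the
output of the program (Theorem~\ref{thm:reduction}). Training in parallel time
$K^{1/5-\gamma}$, for any $\gamma>0$, would therefore give a polynomial
parallel speedup for all such programs, including iterated hash functions
(Corollary~\ref{cor:lower}). The bound holds for $\lambda$ and for $\epsilon$
separately. It also holds on data with $\sigma^2\le K^{-2/5+o(1)}$, so no
weaker bound on the spectral norm changes the exponent.

Section~\ref{sec:upper} shows that the exponent is exact. We give a dual
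method that reaches duality gap $\epsilon$ after $\tilde O(K^{1/5})$ Newton
steps, each of which takes polylogarithmic parallel time
(Theorem~\ref{thm:upper}).

\paragraph{Related Work.}
\citet{long} gave a parallel algorithm for learning a halfspace with margin
$\varrho$ in time $\tilde O(1/\varrho)$. This was recently improved to
$\tilde O(\varrho^{-2/3})$ by \citet{kosb}, using the ball acceleration of
\citet{carmon}. Applied to the smoothed hinge loss, ball acceleration uses
$\tilde O(K^{1/3})$ linear systems. This is the best dimension-free bound for
our problem that we know how to obtain from the literature. \citet{bullins}
had earlier used higher-order smoothing to beat first-order rates for SVMs.

Known lower bounds with explicit exponents restrict access to the objective,
either to a local oracle \citep{nemirovski,bubeck} or to matrix--vector
products \citep[see][]{kosa}. They say nothing once the data has been read.
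Hardness for explicit inputs is known for linear programming, which is
P-complete \citep{dobkin} and remains hard to approximate even after
preprocessing \citep{krr16}. Those results do not identify the dependence of
parallel time on accuracy. \citet{backurs} give conditional lower bounds for
kernel SVMs, but these concern serial time at high accuracy.

Our reduction uses locally consistent tables in the manner of
\citet{sherali}, and its fingerprints are built from concatenated
Reed--Solomon codes \citep{forney}. The idea that an error-correcting encoding
stops errors from multiplying along a computation comes from work on
delegating computation \citep{gkr,krr14}. Those constructions are much too
large for our purpose, and most of our effort goes into making the size
optimal. Our algorithm combines an interior-point barrier with the accelerated
proximal point method \citep{guler}, analyzed as in \citet{luochen}, and with
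estimates for Newton's method of the kind found in \citet{bach} and
\citet{doikov}.

\section{Support Vector Machines}

The training set consists of examples $\x_1,\dots,\x_n\in\R^d$ with
$\norm{\x_i}\le1$ and labels $y_i\in\{\pm1\}$. We write $\avg_i$ for
$\frac1n\sum_{i=1}^n$ and $[u]_+$ for $\max\{u,0\}$, and take
$\lambda,\epsilon\in(0,\frac12]$. The primal and dual objectives are
\begin{align*}
\bP(\w)&:=\avg_i[1-y_i\ve{\w}{\x_i}]_++\tfrac\lambda2\norm{\w}^2,
&&\w\in\R^d,\\
\bD(\alf)&:=\avg_i\alpha_i-\tfrac\lambda2\norm{\w(\alf)}^2,
&&\alf\in[0,1]^n,
\end{align*}
where $\w(\alf):=\frac1\lambda\avg_i\alpha_iy_i\x_i$. To \emph{train} the SVM
is to find $\w$ with $\bP(\w)\le\min\bP+\epsilon$. With
$\X=[\x_1,\dots,\x_n]$, let $\sigma^2:=\frac1n\norm{\X}^2$. The speedup that
\citet{takac} obtain from batches of size $b$ is $b/\beta_b$, where
$\beta_b=1+\frac{(b-1)(n\sigma^2-1)}{n-1}$.

By \emph{parallel time} we mean the depth of a bounded fan-in Boolean circuit
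whose size is polynomial in $K$ and the input length. The notation $\tilde O$
hides factors polylogarithmic in these two quantities.

Training takes polynomial serial time, so an unconditional lower bound of the
form $K^{\Omega(1)}$ would separate P from NC. We therefore need an
assumption. A \emph{program} of length $T$ on $W$ bits is a list of $T$
instructions, each of which overwrites one memory bit by a Boolean function of
two memory bits. The memory starts at zero, and the output $\out$ is the final
value of the first bit.

\begin{hypothesis}\label{hyp}
For some $a<2$, programs of length $T$ on $(\log_2T)^a$ bits cannot be
evaluated by circuits of size $T^{O(1)}$ and depth $O(T^{1-\gamma})$, for any
$\gamma>0$.
\end{hypothesis}

With $2^W$ processors one can tabulate the transitions and compose them in
parallel, so the hypothesis is about $1<a<2$, where $2^W$ is superpolynomial
in $T$. It holds, for example, if some $W$-bit hash function, computed by a
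program of polynomial length on $O(W)$ bits, cannot be iterated polynomially
faster by circuits of size $2^{W^{0.6}}$. Assumptions of this type underlie
proofs of sequential work and delay functions \citep{mahmoody,boneh}. Only
Corollary~\ref{cor:lower} uses the hypothesis.

\section{Sequential Programs in the Primal Problem}\label{sec:lower}

We first encode a program by linear inequalities $\A\q\ge0$, and then turn the
inequalities into training examples. The total violation of a vector $\q$ is
\[
\viol(\q):=\textstyle\sum_i[-(\A\q)_i]_+.
\]
An equation always stands for two inequalities.

\subsection{Naive Encoding}

Suppose that the system has $m$ rows and a solution of squared norm $Z$. We
will see that training the corresponding SVM produces a vector with violation
about $m\sqrt{Z/K}$. If a small violation cannot hide the output, then
$K\approx m^2Z$ is enough to evaluate the program.

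The usual encoding, with one variable per gate, does not have this property.
An AND gate gives the inequality $q_3\ge q_1+q_2-1$, which adds up the errors
of its inputs, and so a violation can double at every step. Comparing
fingerprints of the whole memory reduces the growth per step to $1+O(\delta)$,
where $\delta$ is the collision probability. However, $\delta\approx1/T$ calls
for a table with $T$ seeds and $T$ values at each step, and so $T^3$ rows. We
will reach $m=T^{2+o(1)}$ and $Z=T^{1+o(1)}$ by using short fingerprints
together with a second hash, \emph{whose seed is the time index}.

\subsection{Fingerprinted Encoding}

Fix $1<a<2$, let $T$ be large, and put $L=\log_2T$ and $\kappa=(2-a)/8$.
Define
\begin{gather*}
B=\lceil L^{1-4\kappa}\rceil,\qquad s=\lceil L^{\kappa}\rceil,\qquad
N=\lceil L^{1-3\kappa}\rceil,\qquad N'=\lceil L^{1-3\kappa/2}\rceil,\\
\theta=B^22^{-s},\qquad k=2^{Ns},\qquad C=k\theta^{N-B},\qquad
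\delta=\theta^{N'-B}.
\end{gather*}
Let $h$ be the least integer with $k^h\ge T$. Then
$\log k=\Theta(L^{1-2\kappa})$ and $h=O(L^{2\kappa})$. Since
$C=2^{Bs}B^{2(N-B)}$, we have $h\log(8N'C)=O(L^{1-\kappa}\log L)$, whereas
$\log(1/\delta)=\Theta(L^{1-\kappa/2})$. Hence, for large $T$,
\begin{equation}\label{eq:eta}
\eta_\ell:=6k\delta\,(8N'C)^\ell\le\tfrac1{2k}
\qquad\text{for }0\le\ell\le h.
\end{equation}
Note also that $k$, $2^h$ and $2^{N's}$ are all $T^{o(1)}$.

\paragraph{Probes.}
A \emph{state} $z$ is a polynomial of degree less than $B$ over $\F_{2^B}$.
Its \emph{symbols} $z[1],\dots,z[N']$ are its values at $N'$ fixed distinct
points. The first $B$ symbols are arbitrary and have $B^2\ge L^a$ bits in
total. We use them to hold the memory of the program.

Reading the bits of a symbol $y$ as the coefficients of a polynomial over
$\F_2$, we can evaluate it at a seed $r\in\F_{2^s}$ to get $y(r)$. Two
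different symbols agree at fewer than $B$ seeds. A \emph{probe} is one of the
following $\F_2$-linear functions of a state:
\begin{itemize}
\item $H_{S,r}(z):=(z[i](r_i))_{i\in S}$, for $S\subseteq\{1,\dots,N'\}$ and
$r\in\F_{2^s}^S$;
\item a partial sum, with terms in increasing order of $i$, of an
interpolation formula $z[l]=\sum_{i\in J}c_iz[i]$, where $l\le N'$,
$J\subseteq\{1,\dots,N'\}$ and $|J|=B$. This includes the symbols themselves.
\end{itemize}
For $S=\{1,\dots,N'\}$ we write $H_r(z)$ and call it the \emph{fingerprint}.
For $S=\{1,\dots,N\}$ there are $k$ seeds, which we number $j=0,\dots,k-1$.
In this case we write $G_j(z)$ and call it the \emph{bucket}. A bucket ranges
over a set of $k$ values.

\paragraph{Nodes.}
A \emph{node} has a tuple of at most $k+1$ formal states. A \emph{view} is a
tuple of at most five probes, each applied to one of these states. An
\emph{event} is a set of state tuples whose indicator is a function of a
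single view. A \emph{cell} is a nonempty level set of a view.

The node has one real variable $q(\chi)$ for every $\F_2$-linear functional
$\chi$ of the state tuple that is a function of some view. Views are linear,
so the Fourier expansion
$1_{\mathcal E}=\sum_\chi\widehat{1_{\mathcal E}}(\chi)(-1)^\chi$ of an event
involves only such functionals. We define the \emph{mass} of the event as
\[
\pi(\mathcal E):=\textstyle\sum_\chi\widehat{1_{\mathcal E}}(\chi)\,q(\chi).
\]
This is a linear form with coefficients in $[-1,1]$, and it does not depend on
the view used to describe $\mathcal E$. Every node has the constraints
\begin{equation}\label{eq:cell}
\pi(\mathcal E)\ge0\qquad\text{for all cells }\mathcal E.
\end{equation}
Under these constraints, $\pi$ is a nonnegative measure of total mass $q(0)$
on each view, so union bounds are valid \emph{within a single view}. A measure
on whole states need not exist. The following lemma shows that the hashes
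nevertheless behave much as they would if it did.

Given a reference value for a state, we call a probe \emph{right} if it takes
the same value as on the reference, and \emph{wrong} otherwise. Expectations
$\E_r$ are over uniform seeds.

\begin{lemma}\label{lem:hash}
Assume \eqref{eq:cell}. Fix a state $z$ of the node and a reference value for
it, and let $e=\E_r\pi(H_r(z)\bad)$. Then for every $l\le N'$,
\begin{align}
\pi(z[l]\bad)&\le2e,\label{eq:h1}\\
\E_r\pi(H_r(z)\ok,\ z[l]\bad)&\le2\delta e,\label{eq:h2}\\
\textstyle\sum_{j=0}^{k-1}\pi(G_j(z)\ok,\ z[l]\bad)&\le2Ce.\label{eq:h3}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal E_{S,r}$ be the event that $H_{S,r}(z)$ is right and $z[l]$ is
wrong, and let $\phi(S)=\E_r\pi(\mathcal E_{S,r})$. Suppose $|S|>B$. Choose
$J=\{i_1<\dots<i_B\}\subseteq S$, and let $u_0=0,u_1,\dots,u_B=z[l]$ be the
partial sums of the interpolation formula. If $u_t$ is wrong, then so is
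$u_{t-1}$ or $z[i_t]$. In the view $(H_{S,r}(z),z[l],u_{t-1},u_t,z[i_t])$ this
gives
\[
\pi(\mathcal E_{S,r},\,u_t\bad)\le\pi(\mathcal E_{S,r},\,u_{t-1}\bad)
+\pi(\mathcal E_{S,r},\,z[i_t]\bad).
\]
Summing over $t$, we get
$\pi(\mathcal E_{S,r})\le\sum_{i\in J}\pi(\mathcal E_{S,r},\,z[i]\bad)$.

Now fix $i\in J$ and all seeds other than $r_i$. As $r_i$ varies, the events
``$\mathcal E_{S,r}$ and $z[i]$ wrong'' all belong to the one view
$(H_{S\setminus i,r}(z),z[l],z[i])$. They are contained in
$\mathcal E_{S\setminus i,r}$, and each cell lies in fewer than $B$ of them.
Therefore
\[
\phi(S)\le B2^{-s}\textstyle\sum_{i\in J}\phi(S\setminus i).
\]
Since always $\phi(S)\le\phi(\emptyset)=\pi(z[l]\bad)$, induction yields
$\phi(S)\le\theta^{|S|-B}\phi(\emptyset)$ for $|S|\ge B$. Taking $|S|=N'$
gives $\phi(\emptyset)\le e+\delta\phi(\emptyset)$. As $\delta\le\frac12$,
this proves \eqref{eq:h1} and then \eqref{eq:h2}. Taking $S=\{1,\dots,N\}$ and
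multiplying by $k$ gives \eqref{eq:h3}.
\end{proof}

\subsection{Bucketed Encoding}

Pad the program to length $k^h$ with instructions that change nothing. We
arrange nodes in a tree of height $h$, in which a node at height $\ell$ is
responsible for $k^\ell$ consecutive instructions.

An internal node splits its instructions into $k$ equal segments, and has
states $z_0,\dots,z_k$ for the memory at their boundaries. It has $k^2$
children $(j,g)$, one for each segment $j$ and each bucket value $g$. Child
$(j,g)$ is responsible for segment $j$, and receives the mass on which
$G_j(z_0)=g$. That is, if $z$ and $z'$ are the first and last states of the
child, we require for all $r,u,u'$ that
\begin{equation}\label{eq:link}
\pi_{\rm child}\big(H_r(z)=u,\,H_r(z')=u'\big)
=\pi\big(G_j(z_0)=g,\,H_r(z_j)=u,\,H_r(z_{j+1})=u'\big).
\end{equation}
The bucket is always computed from the \emph{initial} state $z_0$, and only
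its seed changes from one segment to the next. By \eqref{eq:h3}, mass that
starts in a wrong state shares a child with the true computation in few of the
$k$ segments. In the other segments it can do no harm.

A leaf has two states $z_0,z_1$. Its instruction has the form
$z\mapsto z+\omega(z)z^\circ$, where $z^\circ$ is the state with only the
target bit set, and $\omega(z)\in\F_2$ depends on at most three symbols. For
all $r$ we require
\begin{equation}\label{eq:leaf}
\pi\big(H_r(z_1)\ne H_r(z_0)+\omega(z_0)H_r(z^\circ)\big)\le0.
\end{equation}
Finally, at the root we require for all $r$ that
\begin{equation}\label{eq:root}
\pi\big(H_r(z_0)\ne0\big)\le0.
\end{equation}
Let $\A\q\ge0$ be the system consisting of \eqref{eq:cell} and
\eqref{eq:link}--\eqref{eq:root}. We order the variables so that $q_1$ is the
total mass $q(0)$ of the root, and $q_2$ is the root variable of the
functional ``first memory bit of $z_k$''.

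For the analysis, the reference value $z_j^*$ of each state is the true memory
at the corresponding time. We say that a state is right or wrong when its
fingerprint $H_r$ is. For a node with first state $z$ and last state $z'$, let
\[
\err:=\E_r\pi(z\bad),\qquad \new:=\E_r\pi(z\ok,\ z'\bad).
\]

\begin{lemma}\label{lem:tree}
Suppose that \eqref{eq:cell} holds at every node. Consider a node at height
$\ell$, and let $V$ be the total violation of the constraints \eqref{eq:link}
and \eqref{eq:leaf} inside its subtree. Then
\[
\new\le\eta_\ell\,\err+2^{\ell+1}V.
\]
\end{lemma}

\begin{proof}
At a leaf, suppose that $z_0$ is right and $z_1$ is wrong. Then either the
event in \eqref{eq:leaf} occurs, or one of the three symbols read by $\omega$
is wrong. These events lie in one view, so \eqref{eq:h2} gives
$\new\le V+6\delta\,\err$.

Now consider a node at height $\ell+1$, and write $\eta=\eta_\ell$. With $G_j$
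short for $G_j(z_0)$, put
\[
\nu_j=\E_r\pi(z_0\ok,\,z_j\bad),\quad
a_j=\E_r\pi(G_j\ok,\,z_0\bad),\quad
b_j=\E_r\pi(z_0\ok,\,G_j\bad).
\]
Thus $\nu_0=0$ and $\nu_k=\new$. A wrong fingerprint or bucket has a wrong
entry, and its $l$th entry can be wrong only if $z_0[l]$ is. A union bound
over entries, followed by \eqref{eq:h3} or \eqref{eq:h2}, gives
\begin{equation}\label{eq:ab}
\textstyle\sum_ja_j\le2N'C\,\err,\qquad b_j\le2N'\delta\,\err.
\end{equation}
In the view consisting of $G_j$ and the fingerprints of $z_0,z_j,z_{j+1}$,
two more union bounds give
\begin{align}
\nu_{j+1}&\le\nu_j+b_j+\E_r\pi(G_j\ok,\,z_j\ok,\,z_{j+1}\bad),\label{eq:u1}\\
\E_r\pi(G_j\ok,\,z_j\bad)&\le a_j+\nu_j.\label{eq:u2}
\end{align}
Consider the child $(j,G_j(z_0^*))$. Let $\xi_j$ be the total violation of its
links \eqref{eq:link} to the present node, and $V_j$ the violation inside its
subtree. Its value of $\new$ is within $\xi_j$ of the last term of
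\eqref{eq:u1}, and its value of $\err$ is within $\xi_j$ of the left side of
\eqref{eq:u2}. By the induction hypothesis and $1+\eta\le2$,
\[
\nu_{j+1}\le(1+\eta)\nu_j+\eta a_j+b_j+2^{\ell+1}(V_j+\xi_j).
\]
By \eqref{eq:eta} we have $(1+\eta)^k\le2$. Unrolling and using \eqref{eq:ab},
\[
\new\le4N'(C\eta+k\delta)\,\err+2^{\ell+2}V.
\]
Since $k\delta\le\eta\le C\eta$, the first coefficient is at most
$\eta_{\ell+1}$.
\end{proof}

We can now collect the properties of the system.

\begin{lemma}\label{lem:system}
There is a power of two $\Delta=T^{o(1)}$, independent of the program, such
that $\A\in\R^{m\times d}$ satisfies $T^2\le m\le\Delta T^2$,
$d\le\Delta T^2$ and $\norm{\A}\le\Delta$. Moreover:
\begin{enumerate}
\item[(i)] some $\q^*$ satisfies $\A\q^*\ge0$, $q_1^*=1$ and
$\norm{\q^*}^2\le\Delta T$;
\item[(ii)] every $\q\in\R^d$ satisfies
$(-1)^{\out}q_2\ge q_1-\Delta\viol(\q)$.
\end{enumerate}
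\end{lemma}

\begin{proof}
There are $2^{O(N's)}$ probes, each with at most $N's$ bits, and
$k\le2^{N's}$. So some $\Delta_0=2^{O(N's)}=T^{o(1)}$ bounds both the number of
variables of a node and the number of rows in which they appear. The tree has
between $T^2$ and $2k^2T^2$ nodes, which gives the bounds on $m$ and $d$.
Every row and column of $\A$ has at most $2\Delta_0$ nonzero entries, all in
$[-1,1]$, so $\norm{\A}\le2\Delta_0$.

(i) Call the root \emph{active}, and call the children $(j,G_j(z_0^*))$ of an
active node active. At an active node set $q^*(\chi)=(-1)^{\chi(z^*)}$, where
$z^*$ is its tuple of true states, so that $\pi$ is the unit mass on $z^*$.
At every other node set $q^*=0$. All constraints hold. There are at most
$2k^h\le2kT$ active nodes, so $\norm{\q^*}^2\le2k\Delta_0T$.

(ii) We first repair \eqref{eq:cell}. If these constraints have total
violation $u$ at a node, add $\Delta_0u$ to its variable $q(0)$. The
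coefficient of $q(0)$ in a cell is the reciprocal of the number of cells of the
view, which is at least $1/\Delta_0$. So \eqref{eq:cell} now holds everywhere.
The repair does not change $q_2$ or decrease $q_1$, and afterwards the total
violation is $V'\le(1+\Delta_0^2)\viol(\q)$.

At the root, \eqref{eq:root} gives $\err\le V'$, and so by
Lemma~\ref{lem:tree},
\[
\E_r\pi(z_k\bad)\le\err+\new\le2^{h+2}V'.
\]
The output bit is part of the symbol $z_k[1]$. By \eqref{eq:h1},
\[
(-1)^{\out}q_2=q(0)-2\pi(\text{output bit wrong})\ge q_1-2^{h+4}V'.
\]
It remains to take $\Delta$ at least as large as each of the $T^{o(1)}$
factors above.
\end{proof}

\subsection{From Inequalities to Examples}

The hinge loss has its kink at margin one, while our inequalities are
homogeneous. We supply the missing margin by a feature common to all examples,
and let the regularizer fix its weight. This leads to the main result.

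\begin{theorem}\label{thm:reduction}
Fix $a<2$. For all large $T$ there is $K_0=T^{5+o(1)}$ with the following
property. Let $\lambda\le\frac18$ be an odd power of $\frac12$, let
$\epsilon\le\frac1{24}$, and suppose $\frac1{\lambda\epsilon}\ge K_0$. Then
every program of length $T$ on $(\log_2T)^a$ bits can be mapped to a training
set with
\[
T^2\le n\le T^{2+o(1)},\qquad d\le T^{2+o(1)},\qquad
\max_i\norm{\x_i}\le1,\qquad \sigma^2\le4\lambda+\tfrac1n,
\]
such that every $\w$ with $\bP(\w)\le\min\bP+\epsilon$ has
$\operatorname{sign}(w_2)=(-1)^{\out}$. Each entry of the training set has
$O(\log\frac1{\lambda\epsilon})$ bits and depends on at most one instruction.
\end{theorem}

\begin{proof}
We may assume $a>1$. Take $\A$ and $\Delta$ from Lemma~\ref{lem:system}, and
let $K_0=600\Delta^7T^5$. Put $\tau=\sqrt{2\lambda}\le\frac12$, and let $R$ be
the integer power of two for which
\[
\tfrac\epsilon4<\lambda R^2\Delta T\le\epsilon.
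\]
In particular $R\tau\le1$. We use $n=2m$ examples, all labeled
$+1$:\footnote{Negating both $\x_i$ and $y_i$ for half of the examples gives
balanced classes and the same objective.}
\[
\x_i=\tau\mathbf e_1+\tfrac1{2\Delta}(R\tau A_{i1},A_{i2},\dots,A_{id}),
\qquad \x_{m+i}=\tau\mathbf e_1\qquad(i\le m).
\]
Then $\norm{\x_i}\le\tau+\frac12\le1$ and
$\norm{\X}\le\tau\sqrt n+\frac12$, which gives the bound on $\sigma^2$. The
entries of $\A$ are multiples of $2^{-5N's}$. Only the rows \eqref{eq:leaf}
depend on the program, each through a single instruction.

Write an arbitrary predictor as $\w=(q_1/\tau,Rq_2,\dots,Rq_d)$. Its margins
are $q_1+\frac R{2\Delta}(\A\q)_i$ on $\x_i$ and $q_1$ on $\x_{m+i}$, and its
first coordinate contributes $q_1^2/4$ to the regularizer. For every real $u$,
\[
[1-q_1-u]_++[1-q_1]_+\ge1-q_1+[-u]_+.
\]
Therefore
\[
\bP(\w)\ge\tfrac{1-q_1}2+\tfrac{q_1^2}4+\tfrac{R\viol(\q)}{4m\Delta}
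=\tfrac14+\tfrac{(1-q_1)^2}4+\tfrac{R\viol(\q)}{4m\Delta}.
\]
The predictor given by $\q^*$ has no hinge loss, and its objective is at most
$\frac14+\frac\lambda2R^2\Delta T\le\frac14+\frac\epsilon2$. Thus an
$\epsilon$-suboptimal $\w$ has $(1-q_1)^2\le6\epsilon\le\frac14$, so that
$q_1\ge\frac12$, and also
\[
\Delta\viol(\q)\le\tfrac{6m\Delta^2\epsilon}R
\le12\,\Delta^{7/2}T^{5/2}\sqrt{\lambda\epsilon}<\tfrac12.
\]
By Lemma~\ref{lem:system}(ii), $(-1)^{\out}q_2>0$.
\end{proof}

\begin{corollary}\label{cor:lower}
Under Hypothesis~\ref{hyp}, there is no $\gamma>0$ for which SVMs can be
trained in parallel time $\tilde O(K^{1/5-\gamma})$, even by a randomized
algorithm that succeeds with probability $\frac23$. This remains true under
either of the following restrictions:
\begin{enumerate}
\item[(i)] $\lambda=\frac18$;
\item[(ii)] $\epsilon=\frac1{24}$, $n=K^{2/5\pm o(1)}$ and
$\sigma^2\le\frac5n$.
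\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:reduction} with $K_0\le K\le4K_0$, which is possible
with either $\lambda$ or $\epsilon$ fixed. In case (ii) we have
$\lambda\le\frac1n$, and so $\sigma^2\le\frac5n$. Each entry of the training
set is a function of the $O(\log\log T)$ bits of one instruction, so all
entries can be computed by table lookup in depth $O(\log T)$. Training, and
then reading the sign of $w_2$, evaluates the program in size $T^{O(1)}$ and
depth $T^{1-5\gamma+o(1)}$. For a randomized algorithm, take the majority of
polynomially many independent copies, and fix random bits that work for all
programs of length $T$.
\end{proof}

\textbf{Parallelization speedup.}
The data in case (ii) is as favorable to mini-batching as one could ask:
$\beta_b\le5$ for every $b$, so the guarantees of \citet{takac} improve
linearly all the way to $b=n$. Even on such data, no method can shorten the
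$O(K)$ steps of serial SGD by more than a factor of $K^{4/5+o(1)}$. Cases (i)
and (ii) together also rule out any trade between the two parameters. A
running time $\tilde O(\lambda^{-u}\epsilon^{-v})$ requires both
$u\ge\frac15$ and $v\ge\frac15$.

\section{Newton Steps in Dual Proximal Ascent}\label{sec:upper}

We now show that $K^{1/5}$ can be attained. The method works in phases, each of
which halves a bound on the duality gap. A phase runs an accelerated proximal
point method on the dual. Each proximal step is solved by Newton's method in
the primal, at a cost that depends on how far the predictor moves.

\subsection{Central Points}

Let $f=-\bD$. On $\R^n$ we use the inner product
$\ve{\va}{\vv}_n=\avg_ia_iv_i$, and a prime denotes the gradient with respect
to it. Thus $f'(\alf)_i=y_i\ve{\w(\alf)}{\x_i}-1$, and
\begin{equation}\label{eq:gap}
\bP(\w(\alf))-\bD(\alf)=\max_{\va\in[0,1]^n}\ve{f'(\alf)}{\alf-\va}_n.
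\end{equation}
Let $\Gamma(\va,\alf):=\avg_i\big(\frac{a_i}{\alpha_i}
+\frac{1-a_i}{1-\alpha_i}\big)$. We call $\alf\in(0,1)^n$
\emph{$\mu$-central} if
\begin{equation}\label{eq:central}
\ve{f'(\alf)}{\alf-\va}_n+\mu\Gamma(\va,\alf)\le20\mu
\qquad\text{for all }\va\in[0,1]^n.
\end{equation}
By \eqref{eq:gap}, such a point has duality gap at most $20\mu$. Since
$|f'(\alf)_i|\le2/\lambda$, the point $(\frac12,\dots,\frac12)$ is
$\frac1\lambda$-central.

Given a $2\mu$-central point $\vc$ and an integer $p\ge1$, define
\begin{gather*}
\norm{\vv}_{\vc}^2:=\avg_i\tfrac{v_i^2}{c_i(1-c_i)},\qquad
\varphi(u):=-\ln u+(4u)^{-p},\qquad
\varphi_i(\alpha):=\varphi\big(\tfrac\alpha{c_i}\big)
+\varphi\big(\tfrac{1-\alpha}{1-c_i}\big),\\
F(\alf):=f(\alf)+\mu\avg_i\varphi_i(\alpha_i)
+\tfrac\mu8\norm{\alf-\vc}_{\vc}^2.
\end{gather*}

\begin{lemma}\label{lem:central}
We have $F(\vc)-\min F\le40\mu$. Moreover, every $\alf\in(0,1)^n$ with
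$\avg_i|F'(\alf)_i|\le\frac\mu2$ is $\mu$-central.
\end{lemma}

\begin{proof}
By convexity of $f$ and centrality of $\vc$, every $\alf\in[0,1]^n$ satisfies
\begin{equation}\label{eq:old}
f(\vc)-f(\alf)+\mu\Gamma(\alf,\vc)\le40\mu.
\end{equation}
The first claim follows because $\varphi(1)-\varphi(u)\le1+\ln u\le u$.

For the second, fix $\va\in[0,1]^n$ and let
$\tilde\va=\frac34\va+\frac14\vc$. Then
$\ve{F'(\alf)}{\alf-\tilde\va}_n\le\frac\mu2$. We bound from below the
contribution of each part of $F$ to this inner product.
\begin{itemize}
\item $f$ contributes at least
$\frac34\ve{f'(\alf)}{\alf-\va}_n+\frac14(f(\alf)-f(\vc))$.
\item The logarithms contribute
$\mu(\Gamma(\tilde\va,\alf)-2)\ge\frac34\mu\Gamma(\va,\alf)-2\mu$.
\item The powers contribute at least $-2\mu$, since each is convex,
nonnegative, and at most $1$ at $\tilde\va$.
\item The quadratic contributes at least $-\frac\mu4\Gamma(\alf,\vc)$. To see
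this, write $\frac1{c(1-c)}=\frac1c+\frac1{1-c}$, and add the inequality
$\frac{(\alpha-c)(\alpha-\tilde a)}c\ge-\frac\alpha c-\alpha+\tilde a$ to its
analogue for $1-\alpha$, $1-c$ and $1-\tilde a$.
\end{itemize}
Adding these and using \eqref{eq:old}, we find that $\frac34$ of the left side
of \eqref{eq:central} is at most $\frac\mu2+4\mu+10\mu\le15\mu$.
\end{proof}

\subsection{Proximal Steps}

Set
\[
M=\lceil K^{1/5}\rceil,\qquad p=\lceil\log_2(M(M+2))\rceil,\qquad
\Lambda=\tfrac\mu4M(M+2),\qquad \rho=\tfrac{\Lambda}{16(p+2)},\qquad
\zeta=\tfrac{\mu}{C_0K},
\]
where $C_0$ is a large absolute constant. A \emph{proximal step} from
$\bar\alf\in\R^n$ returns a point $\alf\in(0,1)^n$ at which every coordinate of
\[
\big(F+\tfrac\Lambda2\norm{\cdot-\bar\alf}_{\vc}^2\big)'(\alf)
\]
is at most $\zeta$ in absolute value. The method is given in
Algorithm~\ref{alg}. Throughout it,
$\frac\epsilon{40}\le\mu\le\frac1\lambda$.

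\begin{algorithm}[ht]
\caption{Dual Proximal Ascent with Newton Steps}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\{(\x_i,y_i)\}_{i=1}^n$, $\lambda$, $\epsilon$,
phase length $I=\Theta(M\log K)$
\STATE {\bfseries Initialize:} $\mu=1/\lambda$, $\vc=(\frac12,\dots,\frac12)$
\WHILE{$20\mu>\epsilon$}
\STATE $\mu:=\mu/2$, \ $\alf^{(0)}=\vv^{(0)}=\vc$
\FOR{$t=0$ {\bfseries to} $I-1$}
\STATE $\bar\alf^{(t)}=\big((M+1)\alf^{(t)}+\vv^{(t)}\big)/(M+2)$
\STATE $\alf^{(t+1)}=$ proximal step from $\bar\alf^{(t)}$, computed by
Lemma~\ref{lem:newton} with $\w_0=\w(\alf^{(t)})$
\STATE $\vv^{(t+1)}=\alf^{(t+1)}+M(\alf^{(t+1)}-\alf^{(t)})$
\ENDFOR
\STATE $\vc:=\alf^{(I)}$
\ENDWHILE
\STATE {\bfseries Output:} $\w(\vc)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:newton}
Given $\w_0$ with $\norm{\w_0}\le1/\lambda$, a proximal step $\alf$ can be
computed with
\[
O\Big(\big(1+\tfrac{\norm{\w(\alf)-\w_0}}{\rho}\big)\log K\Big)
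\]
Newton steps. Each solves $n$ independent scalar equations and one linear
system.
\end{lemma}

\begin{proof}
The proximal objective is $f(\alf)+\avg_i\psi_i(\alpha_i)$, where
\[
\psi_i(\alpha)=\mu\varphi_i(\alpha)
+\frac{\frac\mu4(\alpha-c_i)^2+\Lambda(\alpha-\bar\alpha_i)^2}{2c_i(1-c_i)}.
\]
The derivative $\psi_i'$ increases from $-\infty$ to $\infty$ on $(0,1)$.
Define $\alf(\w)$ by $\psi_i'(\alpha_i)=1-y_i\ve{\w}{\x_i}$, let $\ell_i$ be
the convex conjugate of $\psi_i$, and put
\[
\Psi(\w)=\tfrac\lambda2\norm{\w}^2+\avg_i\ell_i(1-y_i\ve{\w}{\x_i}).
\]
Then $\nabla\Psi(\w)=\lambda(\w-\w(\alf(\w)))$, and the gradient of the
proximal objective at $\alf(\w)$ has coordinates
$-y_i\ve{\nabla\Psi(\w)}{\x_i}/\lambda$. It is therefore enough to find $\w$
with $\norm{\nabla\Psi(\w)}\le\lambda\zeta/2$.

We first show that $|\ell_i'''|\le\ell_i''/\rho$, or equivalently that
$|\psi_i'''|\le(\psi_i'')^2/\rho$. Let $u=\alpha/c_i$. Since
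$|\varphi'''(u)|\le(p+2)\varphi''(u)/u$, the term $\mu\varphi(\alpha/c_i)$
contributes at most $(p+2)\psi_i''/\alpha$ to $|\psi_i'''|$. If $u\ge\frac18$,
then $\alpha\psi_i''\ge\Lambda u\ge\Lambda/8$. If $u<\frac18$, then
$\alpha\psi_i''\ge\mu u\varphi''(u)\ge\mu2^p\ge\Lambda$. In both cases the
contribution is at most $8(p+2)(\psi_i'')^2/\Lambda$. The other term of
$\varphi_i$ is symmetric, and the claim follows. Integrating it twice gives,
for $|t|\le\rho$,
\[
|\ell_i'(r+t)-\ell_i'(r)-\ell_i''(r)t|\le\ell_i''(r)\,t^2/\rho.
\]

Let $\Psi_\nu(\w)=\Psi(\w)+\frac\nu2\norm{\w-\w_0}^2$, and suppose that
$\vg=\nabla\Psi_\nu(\w)$ has norm at most $\nu\rho$. The Newton step $\vdelta$
then has norm at most $\rho$. Using $\norm{\x_i}\le1$,
\begin{equation}\label{eq:newton}
\norm{\nabla\Psi_\nu(\w+\vdelta)}
\le\tfrac1\rho\avg_i\ell_i''\ve{\vdelta}{\x_i}^2
\le\tfrac1\rho\,\vdelta^\top\nabla^2\Psi_\nu(\w)\vdelta
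\le\tfrac{\norm{\vg}^2}{\nu\rho}.
\end{equation}
We decrease $\nu$ while maintaining $\norm{\nabla\Psi_\nu(\w)}\le\nu\rho/4$.
This holds at the start for $\w=\w_0$ and $\nu=8/\rho$, because
$\norm{\nabla\Psi(\w_0)}\le2$. In each iteration we divide $\nu$ by
\[
1+\tfrac{\rho}{8(\norm{\w-\w_0}+\rho)}.
\]
For the new $\nu$ the gradient has norm at most $\frac38\nu\rho$. By
\eqref{eq:newton}, one Newton step reduces this to $\frac9{64}\nu\rho$, which
restores the invariant.

Let $D\le2/\lambda$ be the distance from $\w_0$ to the minimizer of $\Psi$. The
minimizer of $\Psi_\nu$ is also within $D$ of $\w_0$, so the invariant implies
$\norm{\w-\w_0}\le D+\rho/4$ and
$\norm{\nabla\Psi(\w)}\le\nu(D+\rho/2)$. Hence the required accuracy is
reached after $O((1+D/\rho)\log K)$ iterations. At that point both $\w(\alf)$
and the minimizer of $\Psi$ are within $\zeta$ of $\w$. So
$D\le\norm{\w(\alf)-\w_0}+2\zeta$, and $\zeta=O(\rho)$.
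\end{proof}

It remains to bound the total movement of the predictor. The analysis of the
accelerated method shows that the \emph{squared} movements in a phase sum to
$O(\mu/\lambda)$. A phase therefore costs
\[
\tilde O\Big(M+\tfrac{\sqrt{M\mu/\lambda}}{\rho}\Big)
=\tilde O\big(M+K^{1/2}M^{-3/2}\big)
\]
Newton steps, and our choice of $M$ balances the two terms. The details are in
the appendix.

\begin{theorem}\label{thm:upper}
For any data with $\max_i\norm{\x_i}\le1$, Algorithm~\ref{alg} terminates with
\[
\bP(\w(\vc))-\min\bP\le\bP(\w(\vc))-\bD(\vc)\le\epsilon
\]
after $O(K^{1/5}\log^4K)$ Newton steps. It runs in parallel time
$\tilde O(K^{1/5})$.
\end{theorem}

\section{Conclusion}

\textbf{Contribution.}
An SVM with $\frac1{\lambda\epsilon}=T^{5+o(1)}$ can carry out $T$ steps of an
arbitrary small-memory program, and every SVM can be trained in parallel time
$\tilde O((\lambda\epsilon)^{-1/5})$. Both statements are unconditional. Under
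Hypothesis~\ref{hyp}, they determine the exponent of the parallel time over
all algorithms.

\textbf{Spectral norm.}
For the mini-batch methods of \citet{takac}, every decrease in $\sigma^2$
improves the guarantee. For the best possible algorithm, the worst-case
exponent is the same for every bound on $\sigma^2$ from $1$ down to
$K^{-2/5+o(1)}$. Some such threshold is necessary, since accelerated gradient
methods beat $K^{1/5}$ once $\sigma^2$ is polynomially smaller than
$K^{-3/5}$. We have not determined the parallel time for $\sigma^2$ below
$K^{-2/5}$.

\textbf{Generality.}
Hypothesis~\ref{hyp} is stronger than $\mathrm P\ne\mathrm{NC}$. The
restriction $a<2$ arises because both the number of symbols and the length of
a symbol must be $o(\log T)$. We do not know whether the same exponent can be
derived from programs with larger memory.

\textbf{Parallel Implementation.}
Algorithm~\ref{alg} solves a linear system at every step, so its total work is
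polynomial but much larger than that of SGD. Whether parallel time $K^{1/5}$ is
compatible with nearly linear work is a question we leave open.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

Consider one phase, starting from a $2\mu$-central point $\vc$. In this
appendix, inner products and gradients $\nabla$ on $\R^n$ are those of the norm
$\norm{\cdot}_{\vc}$, so that $\nabla F(\alf)_i=c_i(1-c_i)F'(\alf)_i$. In this
norm $F$ is strongly convex with parameter $\mu'=\mu/4$. Let $\alf^*$ be its
minimizer, and put
\[
E_t=F(\alf^{(t)})-F(\alf^*)+\tfrac{\mu'}2\norm{\vv^{(t)}-\alf^*}_{\vc}^2,
\qquad D_t=\norm{\w(\alf^{(t+1)})-\w(\alf^{(t)})}.
\]
By Lemma~\ref{lem:central} and strong convexity, $E_0\le80\mu$. The next lemma
is the usual potential inequality for an accelerated proximal method, except
that we keep the term that measures the movement of the predictor.

\begin{lemma}\label{lem:potential}
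For every $t$,
\[
\big(1+\tfrac1{2M}\big)E_{t+1}+\tfrac\lambda2D_t^2
\le E_t+\tfrac{\zeta^2}{M\mu'}.
\]
\end{lemma}

\begin{proof}
Write $\alf,\vv$ and $\alf^+,\vv^+$ for the iterates at times $t$ and $t+1$.
Let $\vg=\nabla F(\alf^+)$ and $\vxi=\vg+\Lambda(\alf^+-\bar\alf^{(t)})$. The
definition of a proximal step gives $\norm{\vxi}_{\vc}\le\zeta$. Since
$\Lambda=\mu'M(M+2)$, the updates can be written as
\[
\alf^+-\alf=\tfrac1M(\vv^+-\alf^+),\qquad
\vv^+-\vv=\tfrac1M(\alf^+-\vv^+)-\tfrac1{M\mu'}(\vg-\vxi).
\]
The function $F-\frac\lambda2\norm{\w(\cdot)}^2$ is convex, so
\[
F(\alf^+)-F(\alf)\le\tfrac1M\ve{\vg}{\vv^+-\alf^+}-\tfrac\lambda2D_t^2.
\]
The quadratic part of $E_t$ increases by at most
$\mu'\ve{\vv^+-\vv}{\vv^+-\alf^*}$. Adding the two bounds,
\[
M\big(E_{t+1}-E_t+\tfrac\lambda2D_t^2\big)
\le-\ve{\vg}{\alf^+-\alf^*}+\mu'\ve{\alf^+-\vv^+}{\vv^+-\alf^*}
+\ve{\vxi}{\vv^+-\alf^*}.
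\]
The first term on the right is at most
$F(\alf^*)-F(\alf^+)-\frac{\mu'}2\norm{\alf^+-\alf^*}_{\vc}^2$, and the second
is at most
$\frac{\mu'}2(\norm{\alf^+-\alf^*}_{\vc}^2-\norm{\vv^+-\alf^*}_{\vc}^2)$. These
bounds add up to $-E_{t+1}$. The third term is at most
$\frac{\mu'}4\norm{\vv^+-\alf^*}_{\vc}^2+\zeta^2/\mu'
\le\frac12E_{t+1}+\zeta^2/\mu'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.} Lemma~\ref{lem:potential} gives
\[
E_t\le80\mu\big(1+\tfrac1{2M}\big)^{-t}+2\zeta^2/\mu'.
\]
For a suitable $I=\Theta(M\log K)$, both $E_{I-1}$ and $E_I$ are at most
$3\zeta^2/\mu'$. Then $\alf^{(I)}$, $\alf^{(I-1)}$ and $\vv^{(I-1)}$ are all
within $\sqrt6\,\zeta/\mu'$ of $\alf^*$, and so
\[
\norm{\nabla F(\alf^{(I)})}_{\vc}
\le\zeta+\Lambda\norm{\alf^{(I)}-\bar\alf^{(I-1)}}_{\vc}=O(M^2\zeta).
\]
Centrality of $\vc$, applied with $\va=(\frac12,\dots,\frac12)$, shows that
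\begin{equation}\label{eq:interior}
\avg_i\tfrac1{c_i(1-c_i)}\le40+\tfrac1{\lambda\mu}=O(K).
\end{equation}
By the Cauchy--Schwarz inequality,
$\avg_i|F'(\alf^{(I)})_i|=O(\sqrt KM^2\zeta)$, which is at most $\mu/2$ when
$C_0$ is large enough. By Lemma~\ref{lem:central}, $\alf^{(I)}$ is
$\mu$-central. By induction over the phases, the final duality gap is at most
$20\mu\le\epsilon$.

\emph{Number of Newton steps.} Summing Lemma~\ref{lem:potential} over a phase,
\[
\tfrac\lambda2\textstyle\sum_{t<I}D_t^2\le E_0+\tfrac{I\zeta^2}{M\mu'}=O(\mu),
\qquad\text{and so}\qquad\sum_{t<I}D_t=O\big(\sqrt{I\mu/\lambda}\big).
\]
Recall that $\rho=\Omega(\mu M^2/\log K)$ and $\frac1{\lambda\mu}\le40K$. By
Lemma~\ref{lem:newton}, the number of Newton steps in the phase is
\[
O\Big(\big(I+\tfrac1\rho\sqrt{I\mu/\lambda}\big)\log K\Big)
=O\big((M+K^{1/2}M^{-3/2})\log^3K\big)=O(K^{1/5}\log^3K).
\]
There are $O(\log K)$ phases.

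\emph{Parallel time.} Below, ``polynomial'' means polynomial in $n$, $d$ and
$K$. By \eqref{eq:interior}, $1/c_i$ and $1/(1-c_i)$ are polynomially bounded.
So are the coordinates of $\bar\alf^{(t)}$, because $E_t=O(\mu)$, and so are
the Newton iterates $\w$. The equation
$\psi_i'(\alpha_i)=1-y_i\ve{\w}{\x_i}$ then bounds $|\varphi_i'(\alpha_i)|$
polynomially. One of the two arguments $\alpha_i/c_i$ and
$(1-\alpha_i)/(1-c_i)$ is at least $1$, and there $|\varphi'|\le1+p$. Hence
$|\varphi'|$ is polynomially bounded at both arguments, and therefore so are
$1/\alpha_i$, $1/(1-\alpha_i)$, $\psi_i''$ and $|\psi_i'''|$. Also, the
eigenvalues of $\nabla^2\Psi_\nu$ lie between $\lambda+\nu$ and
$\lambda+\nu+1/\Lambda$.

In Lemma~\ref{lem:newton}, both the invariant ($\frac9{64}$ against $\frac14$)
and the stopping rule ($\zeta/2$ against $\zeta$) have inverse-polynomial
slack. It is thus enough to carry out each Newton step to inverse-polynomial
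accuracy, and rounding errors do not accumulate. The $n$ scalar equations are
solved in parallel by $O(\log(ndK))$ bisections. The linear system has
polynomial condition number, and is solved by summing a Neumann series with
$O(\log(ndK))$ matrix products. A Newton step therefore has polynomial size and
polylogarithmic depth.
\end{proof}

\end{document}
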